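# The Role of the Dimension in the Rate of Convergence of the 2-Coordinate Descent Method

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Beck's 2-coordinate descent method for minimizing a smooth convex function of $n$ variables under a sum constraint and bound constraints. Its known efficiency estimate is $O(n^2/k)$ and requires that there be no upper bounds. We prove that, after a transient, the unmodified method converges at the rate $O(n/k)$, with or without upper bounds, and that the factor $n$ cannot be reduced. In the one-sided setting with comparable local Lipschitz constants, the worst-case number of iterations is of order $n/\varepsilon+n^2$, up to logarithmic factors in the second term. We also show that a different index selection strategy handles any number $m$ of equality constraints, changes at most $m+1$ variables per iteration, and confines the dimension to a nearly linear additive term.

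**Keywords** Block descent method · Simplex-type constraints · Rate of convergence · Lower complexity bounds

## 1 Introduction

Greedy coordinate descent methods use the gradient to decide which few variables to change. For unconstrained and box-constrained problems, they can achieve rates in which the dimension does not appear explicitly [1, 2]. A linear equality constraint forces at least two variables to move together, and a bound on either one can cut the step short. The best known example is the training of support vector machines by sequential minimal optimization [3].

Beck [4] introduced the *2-coordinate descent method*, which selects the pair allowing the longest scaled projected gradient step. His main result [4, Theorem 6.1] concerns convex problems with lower bounds only, and reads

$$f(x^k)-f^*\le \frac{2A^2(n-1)^2}{k}, \tag{1}$$

where the constant $A$ is recalled in Sect. 2. He asked whether upper bounds can be treated, whether the dimension can be removed from (1), and whether several equality constraints can be allowed.

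Estimates are also available for other selection strategies. List and Simon [5], extending work of Hush and Scovel [6], obtained $O(n^2/\varepsilon)$ iterations for quadratic problems. Tseng and Yun [7] select indices by the decrease of a quadratic model, which differs from Beck's criterion when steps are cut short. Their bound is $O(nL_2R_2^2/\varepsilon)$, where $L_2$ and $R_2$ are a Euclidean Lipschitz constant and distance (see [8, Sect. 2.1]). Random selection gives $O(n^2/\varepsilon)$ [8], and almost cyclic selection is analyzed in [9, 10]. Ramesh et al. [11] proved dimension-independent linear rates under a Polyak–Łojasiewicz condition. With bounds, however, their dimension-independent method may change many variables at once, and their 2-coordinate estimate retains a factor $n$. We are not aware of an earlier improvement of (1) for Beck's method.

In this paper we answer the three questions. The setting is described in Sect. 2, and the basic inequalities are derived in Sect. 3. In Sect. 4 we replace the right-hand side of (1) by $67nA^2/k$ for $k$ beyond an explicit threshold, with or without upper bounds. In Sect. 5 we show that the factor $n$ is optimal, and that the one-sided threshold is optimal up to logarithmic factors. In Sect. 6 we treat $m$ equality constraints by a method whose $1/\varepsilon$ term, unlike those in [4–8], carries no explicit dimension factor.

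## 2 Problem Formulation and Setting

We write $e_i$ for the $i$-th unit vector, and set

$$\nabla_{ij}f=\nabla_if-\nabla_jf,\qquad |d|=\tfrac12\|d\|_1,\qquad \operatorname{osc}(g)=\max_ig_i-\min_ig_i$$

for vectors $d,g$. If $\sum_id_i=0$, then $\langle g,d\rangle\le\operatorname{osc}(g)\,|d|$. The problem is

$$\text{(P)}\qquad \min\{f(x):x\in X\},\qquad X=\Big\{x\in\mathbb R^n:\ \sum_{i=1}^nx_i=K,\ \ l\le x\le u\Big\},$$

where $-\infty\le l_i<u_i\le\infty$ and $X$ has more than one point. A starting point $x^0\in X$ is given.

**Assumption 1** *The function $f$ is convex and has a Lipschitz continuous gradient on $X$. The level set $\mathcal L=\{x\in X:f(x)\le f(x^0)\}$ is bounded.*

For $i\ne j$, let $\bar L_{ij}>0$ be a Lipschitz constant of $t\mapsto\nabla_{ij}f(x+t(e_i-e_j))$ over the feasible $t$, valid for all $x\in X$. Fix a minimizer $x^*$, let $f^*=f(x^*)$, and assume that $x^0$ is not optimal. Define

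$$L=\max_{i\ne j}\bar L_{ij},\qquad L_{\min}=\min_{i\ne j}\bar L_{ij},\qquad \kappa=L/L_{\min},\qquad G=\operatorname{osc}(\nabla f(x^*)),$$

$$R=\max_{x,y\in\mathcal L}|x-y|,\qquad B=\max_{x\in\mathcal L}\|\nabla f(x)\|_\infty,\qquad A=\max\Big\{\sqrt L\,R,\ \frac{2B}{\sqrt{L_{\min}}}\Big\}.$$

The proof of (1) in [4] measures $R$ and $B$ over all of $X$. All our upper and lower bounds hold under either convention.

### 2.1 Description of the Method

Let

$$t_{ij}(x)=\min\big\{\nabla_{ij}f(x)/\bar L_{ij},\ x_i-l_i,\ u_j-x_j\big\}.$$

As in [4], a parameter $M$ distinguishes two settings, each with a nonnegative optimality measure.

- **One-sided setting** ($M=1$). All $u_i$ are infinite. Choose $J(x)\in\operatorname{argmin}_j\nabla_jf(x)$, and let $S_1(x)=\max_{i\ne J(x)}\sqrt{\bar L_{iJ(x)}}\,t_{iJ(x)}(x)$.
- **Double-sided setting** ($M=2$). The bounds are arbitrary, and $S_2(x)=\max_{i\ne j}\sqrt{\bar L_{ij}}\,t_{ij}(x)$.

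**The 2-Coordinate Descent Method** [4]

**General Step** ($k=0,1,\ldots$): choose a pair $(i,j)$ attaining $S_M(x^k)$, and set $x^{k+1}=x^k-t_k(e_i-e_j)$. The *partial* strategy takes $t_k=t_{ij}(x^k)$. The *full* strategy takes a feasible $t_k\ge0$ that minimizes $f(x^{k+1})$.

Ties are resolved arbitrarily. Everything in Sects. 3–5 applies to both stepsize strategies.

## 3 Mathematical Preliminaries

We use the abbreviations

$$s(x)=S_M(x)/\sqrt L,\qquad \mu=\sqrt\kappa\,(n-1),\qquad \lambda_i=\nabla_if(x^*)-\min_j\nabla_jf(x^*),$$

$$D(x)=f(x)-f^*-\langle\nabla f(x^*),x-x^*\rangle,\qquad \omega(x)=\operatorname{osc}(\nabla D(x)).$$

The first lemma contains the sufficient decrease property of [4, Theorem 5.1].

**Lemma 3.1** *For every $k$, we have $s(x^k)\le t_k\le R$ and $f(x^k)-f(x^{k+1})\ge\frac L2s(x^k)^2$.*

*Proof* Let $(i,j)$ be the chosen pair and $\bar t=t_{ij}(x^k)$, so that $\bar t\ge s(x^k)$. On $[0,\bar t]$, the derivative of $t\mapsto f(x^k-t(e_i-e_j))$ is at most $-\bar L_{ij}(\bar t-t)$. Hence $t_k\ge\bar t$ under both strategies, and $f$ decreases by at least $\bar L_{ij}\bar t^{\,2}/2=Ls(x^k)^2/2$. Finally, $t_k=|x^{k+1}-x^k|\le R$. □

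The next lemma rests on a conformal decomposition, a device of Rockafellar [12] that is also used in [7, 8, 11].

**Lemma 3.2** *Let $x\in\mathcal L$ and $c,g\in\mathbb R^n$.*

(a) *If $c_i\ge c_j$ whenever $\lambda_i\ge\lambda_j$, then $\langle c,x-x^*\rangle\ge0$.*

(b) *If $g_i-g_j\le\nabla_{ij}f(x)$ whenever $\lambda_i\ge\lambda_j$, then*

$$\langle g,x-x^*\rangle\le s(x)\big(LR+\mu\operatorname{osc}(g)\big).$$

*Proof* Repeatedly cancel a positive entry of $x-x^*$ against a negative one, as far as possible. This gives

$$x-x^*=\sum_{(i,j)}\alpha_{ij}(e_i-e_j),\qquad 0<\alpha_{ij}\le\min\{x_i-x_i^*,\ x_j^*-x_j\},$$

with at most $n-1$ terms and $\sum\alpha_{ij}=|x-x^*|\le R$. Each point $x^*+\alpha_{ij}(e_i-e_j)$ is feasible, so the optimality of $x^*$ gives $\lambda_i\ge\lambda_j$ for every term. This proves (a).

For (b), write $s=s(x)$. The terms with $\alpha_{ij}\le\sqrt\kappa\,s$ contribute at most $\mu s\operatorname{osc}(g)$. It remains to show that every other term satisfies $\nabla_{ij}f(x)\le Ls$.

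Put $j'=j$ if $M=2$, and $j'=J(x)$ if $M=1$. Then $\nabla_{ij}f(x)\le\nabla_{ij'}f(x)$, and we may assume that $i\ne j'$. We have

$$t_{ij'}(x)\le S_M(x)/\sqrt{\bar L_{ij'}}\le\sqrt\kappa\,s<\alpha_{ij}\le\min\{x_i-l_i,\ u_{j'}-x_{j'}\}.$$

Thus the minimum defining $t_{ij'}(x)$ is attained by its first argument, and $\nabla_{ij'}f(x)=\bar L_{ij'}t_{ij'}(x)\le\sqrt L\,S_M(x)=Ls$. □

Taking $g=\nabla f(x)$ and using convexity, we obtain

$$f(x)-f^*\le s(x)\big(LR+\mu\operatorname{osc}(\nabla f(x))\big),\qquad x\in\mathcal L. \tag{2}$$

We also need to control $\omega$. Some care is required, because the usual bound on a gradient difference by a Bregman distance can fail for functions that are smooth and convex only on a subset [13]. Part (a) below adapts the Baillon–Haddad theorem for convex domains [14, 15].

**Lemma 3.3**

(a) *For $x,y\in X$,*

$$\operatorname{osc}(\nabla f(y)-\nabla f(x))^2\le L\langle\nabla f(y)-\nabla f(x),y-x\rangle.$$

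*In particular, $\operatorname{osc}(\nabla f(y)-\nabla f(x))\le L|y-x|$.*

(b) *For $x\in\mathcal L$ and every integer $\ell\ge1$, we have $\omega(x)\le\sqrt{\ell LD(x)}+2^{-\ell}LR$.*

(c) *For $x\in\mathcal L$, we have $\omega(x)\le L\sqrt{s(x)R}+L\mu s(x)$.*

*Proof* (a) Feasible points satisfying all bounds strictly are dense in $X$, so we may assume that $x$ and $y$ are such points. Fix $d=e_i-e_j$ and divide $[x,y]$ into $N$ equal pieces. For a piece $[p,q]$, put $\theta=\langle\nabla f(q)-\nabla f(p),d\rangle$. When $N$ is large, $q-\theta d/L$ and $p+\theta d/L$ are feasible for all pieces.

The function $h(z)=f(z)-f(p)-\langle\nabla f(p),z-p\rangle$ is nonnegative on $X$, so the descent lemma along $d$ gives

$$0\le h(q-\theta d/L)\le h(q)-\theta^2/(2L).$$

Adding the same inequality with $p$ and $q$ interchanged yields $\theta^2\le\frac LN\langle\nabla f(q)-\nabla f(p),y-x\rangle$. Sum over the pieces, use $(\sum\theta)^2\le N\sum\theta^2$, and maximize over $i,j$.

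(b) Let $\varphi(t)=D(x^*+t(x-x^*))$. Put $y^r=x^*+(1-2^{-r})(x-x^*)$ and $\gamma_r=\varphi'(1-2^{-r})$. By (a),

$$\operatorname{osc}(\nabla f(y^r)-\nabla f(y^{r-1}))^2\le L\,2^{-r}(\gamma_r-\gamma_{r-1}).$$

Since $\varphi'$ is nondecreasing and $\gamma_0=0$, it dominates the step function with jumps $\gamma_r-\gamma_{r-1}$ at the points $1-2^{-r}$. Integration gives $\sum_{r=1}^\ell2^{-r}(\gamma_r-\gamma_{r-1})\le D(x)$. The Cauchy–Schwarz inequality now yields $\omega(y^\ell)\le\sqrt{\ell LD(x)}$. As $|x-y^\ell|\le2^{-\ell}R$, the claim follows from (a).

(c) Part (a) and Lemma 3.2(b) with $g=\nabla D(x)$ give $\omega(x)^2\le Ls(x)(LR+\mu\omega(x))$. Solving this quadratic inequality proves the claim. □

## 4 Rate of Convergence in the One-Sided and Double-Sided Settings

The factor $n^2$ in (1) arises by squaring an inequality of the type (2). This allows for the entire gap $f(x)-f^*$ to be spent on steps of minimal progress. However, the part of the gap that grows with $n$ is held by variables close to their bounds, and it is released in large portions when they move.

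We therefore count iterations with a different function, obtained from $f$ by shrinking the large differences between the multipliers $\lambda_i$. This function has a much smaller gap, and we show that the method still decreases it. The idea is loosely related to the sign-preserving replacement of linear objectives by Frank and Tardos [16]. Put $\nu=4\sqrt\kappa\,(n-1)^M$.

**Lemma 4.1** *Let $r\ge0$ be an integer and $\sigma=2^{-r}R$. Suppose that $s(x^p)\le\sigma$, and that $s(x^k)>\sigma/2$ for $k=p,\ldots,p+N-1$. Then*

$$N\le16\cdot2^r+32\nu^2(r+1).$$

*Proof* Set

$$\ell=r+1,\qquad E=2L\sigma R+4\nu^2\ell L\sigma^2,\qquad W=2\sqrt{\ell LE}.$$

Then $W/2\ge L\sqrt{\sigma R}\ge L\sigma$ and $W/2\ge L\mu\sigma$. Parts (c) and (b) of Lemma 3.3 therefore give

$$\omega(x^p)\le W,\qquad\text{and}\qquad \omega(x)\le W\ \text{ for all }x\in\mathcal L\text{ with }D(x)\le E. \tag{3}$$

Moreover, $\nu\sigma W\le E/2+2\nu^2\ell L\sigma^2$ by the arithmetic-geometric mean inequality, so that

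$$L\sigma R+\nu\sigma W\le E. \tag{4}$$

We define a vector $c$ as follows. If $M=1$, let $c_i=\min\{\lambda_i,3W\}$. If $M=2$, number the indices so that $\lambda_1\le\cdots\le\lambda_n$, and let

$$c_1=0,\qquad c_{i+1}=c_i+\min\{\lambda_{i+1}-\lambda_i,\,3W\}.$$

In both cases $\operatorname{osc}(c)\le3W(n-1)^{M-1}$, and

$$0\le c_i-c_j\le\lambda_i-\lambda_j\qquad\text{whenever }\lambda_i\ge\lambda_j. \tag{5}$$

Consider the convex function

$$\Phi(x)=D(x)+\langle c,x-x^*\rangle.$$

By Lemma 3.2(a), $\Phi\ge D\ge0$ on $\mathcal L$. By (5), Lemma 3.2(b) applies to $g=\nabla\Phi(x^p)$, whose oscillation is at most $4W(n-1)^{M-1}$ by (3). Since $\Phi(x^*)=0$, convexity and (4) give

$$\Phi(x^p)\le\langle\nabla\Phi(x^p),x^p-x^*\rangle\le L\sigma R+\nu\sigma W\le E. \tag{6}$$

We claim that

$$\Phi(x^k)\le E\ \text{ and }\ s(x^k)>\sigma/2\quad\Longrightarrow\quad\Phi(x^{k+1})\le\Phi(x^k)-L\sigma^2/8. \tag{7}$$

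Let $(i,j)$ be the pair chosen at iteration $k$. Then

$$\Phi(x^k)-\Phi(x^{k+1})=f(x^k)-f(x^{k+1})+t_k\big[(c_i-c_j)-(\lambda_i-\lambda_j)\big].$$

If the bracket is nonnegative, (7) follows from Lemma 3.1. Suppose that it is negative. Then $\lambda_i>\lambda_j$ by (5), and $c_i-c_j\ge2W$ for the following reasons.

- If $M=2$, one of the consecutive gaps between $\lambda_j$ and $\lambda_i$ has been truncated, so $c_i-c_j\ge3W$.
- If $M=1$, then $c_i=3W$. Choose $q$ with $\lambda_q=0$. Since $j=J(x^k)$, we have $\nabla_{jq}f(x^k)\le0$. Hence $c_j\le\lambda_j\le\omega(x^k)\le W$ by (3).

Let $\psi(t)=\Phi(x^k-t(e_i-e_j))$ for $t\in[0,t_k]$. The corresponding segment lies in $\mathcal L$. At every $t$ with $\psi(t)\le E$, relation (3) gives

$$\psi'(t)\le W-(c_i-c_j)\le-W.$$

As $\psi(0)\le E$, the function $\psi$ can never rise above $E$, so $\psi'\le-W$ on the whole interval. By Lemma 3.1, $\psi(0)-\psi(t_k)\ge W\sigma/2\ge L\sigma^2$, and (7) follows.

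Finally, (6), (7) and $\Phi\ge0$ imply $NL\sigma^2/8\le E$, which is the asserted bound. □

Summing over the scales $\sigma$ gives the main result.

**Theorem 4.1** *Suppose that Assumption 1 holds, and let $\{x^k\}$ be generated by the 2-coordinate descent method with $M\in\{1,2\}$ and either stepsize strategy.*

(a) *For every $k\ge1$, we have $f(x^k)-f^*\le2n^2A^2/k$.*

(b) *For every $k\ge2$ satisfying*

$$k\ge512\,\kappa\,(n-1)^{2M}(\log_2k)^2, \tag{8}$$

*we have*

$$f(x^k)-f^*\le\frac{67LR^2+64\sqrt\kappa\,(n-1)GR}{k}\le\frac{67\,nA^2}{k} \tag{9}$$

*and*

$$\min_{0\le p\le k}S_M(x^p)\le\frac{64\sqrt L\,R}{k}. \tag{10}$$

*Proof* (a) Let $\Delta_k=f(x^k)-f^*$. By (2), $\Delta_k\le nA\,S_M(x^k)$, so Lemma 3.1 gives $\Delta_k-\Delta_{k+1}\ge\Delta_k^2/(2n^2A^2)$. Hence, as long as the gap is positive, $1/\Delta_k$ grows by at least $1/(2n^2A^2)$ per iteration.

(b) Let $k_r$ be the first index at which $s(x^{k_r})\le2^{-r}R$. Lemma 3.1 gives $k_0=0$, and Lemma 4.1 bounds $k_{r+1}-k_r$. Therefore

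$$k_r\le16\cdot2^r+16\nu^2r(r+1).$$

By (8), $k\ge512$. Choose $r$ with $32\cdot2^r\le k<64\cdot2^r$. Then $r+1\le\log_2k$, and both terms above are at most $k/2$. Thus $k_r\le k$, and the point $x=x^{k_r}$ satisfies $s(x)\le64R/k$. This proves (10).

By (8) again, $\mu^2s(x)/R\le1/(8(\log_2k)^2)\le1/648$. Lemma 3.3(c) then gives

$$\mu\omega(x)\le LR\big(648^{-1/2}+648^{-1}\big)\le LR/24.$$

Since $\operatorname{osc}(\nabla f(x))\le G+\omega(x)$, monotonicity and (2) yield

$$f(x^k)-f^*\le f(x)-f^*\le\frac{64R}{k}\Big(\frac{25}{24}LR+\mu G\Big).$$

This is the first inequality in (9). The second follows from $LR^2\le A^2$ and $\sqrt\kappa\,GR\le\sqrt L\,R\cdot2B/\sqrt{L_{\min}}\le A^2$. □

*Remark 4.1* An error of at most $\varepsilon A^2$ is thus reached within

$$O\big(n/\varepsilon+\kappa n^{2M}\log^2(\kappa n)\big)$$

iterations, whereas (1) gives $O(n^2/\varepsilon)$, and only for $M=1$. In (9) the dimension multiplies only $G$, which vanishes, for instance, when no bound is active at $x^*$. For convex problems, (10) also improves the $O(1/\sqrt k)$ estimate of [4, Theorem 5.2].

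## 5 Examples and Lower Bounds

### 5.1 The Factor $n$ Cannot Be Reduced

In the first example four variables zigzag, and their steps are just long enough to keep all the others waiting.

**Theorem 5.1** *Let $n\ge5$, $k\ge1$, $\delta=1/(4k+n)$ and $\beta\in[\delta,1]$. There are a convex quadratic function on the unit simplex and a starting point, with $\bar L_{ij}\equiv1$, $R\le1$, $A\le2$ and $G=\beta$, such that for both values of $M$,*

$$f(x^k)-f^*\ge\frac{2k}{(4k+n)^2}+\frac{(n-4)\beta}{4k+n}.$$

*Proof* Let $\xi(x)=x_1+x_4-(2k+1)\delta$ and

$$f(x)=\tfrac12\xi(x)^2+\delta(x_1+x_3)+\beta\sum_{i\ge5}x_i,\qquad x^0=\delta\,(2k+2,\,0,\,2k+2,\,0,\,1,\ldots,1).$$

Then $f^*=0$ and $\nabla f=(\xi+\delta,0,\delta,\xi,\beta,\ldots,\beta)$, from which the stated constants follow.

Suppose that $x_1,x_3\ge2\delta$ and that $x_i=\delta$ for $i\ge5$.

- If $\xi=\delta$, then $J(x)=2$ and $t_{12}(x)=2\delta$, while all other $t_{ij}(x)$ are smaller.
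- If $\xi=-\delta$, then $J(x)=4$ and $t_{34}(x)=2\delta$, while all other $t_{ij}(x)$ are smaller.

The curvature along both selected directions is $1$. Hence both strategies take the step $2\delta$, which reverses the sign of $\xi$. Since $\xi(x^0)=\delta$, these two cases alternate during the first $k$ iterations. Consequently, $f(x^k)=\delta^2/2+(2k+4)\delta^2+(n-4)\beta\delta$. □

For $\kappa=1$, both terms in (9) are therefore optimal up to absolute constants. In particular, the dimension cannot be removed from the efficiency estimate of this method.

### 5.2 The Length of the Transient

We next show that a condition such as (8) is necessary. We use the following interpolation theorem of Taylor, Hendrickx and Glineur [17, Corollary 1]. A linear change of variables extends it from the standard norm to the form given here.

**Lemma 5.1** *Let $\|\cdot\|$ be a norm on $\mathbb R^d$ induced by an inner product, let $\|\cdot\|_*$ be its dual, and let $L_0>0$. Suppose that finitely many triples $(y^\theta,g^\theta,f_\theta)$ satisfy*

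$$f_{\theta'}-f_\theta-\langle g^\theta,y^{\theta'}-y^\theta\rangle\ge\frac1{2L_0}\|g^{\theta'}-g^\theta\|_*^2\qquad\text{for all }\theta,\theta'.$$

*Then there is a differentiable convex function $f_0$ on $\mathbb R^d$ with $f_0(y^\theta)=f_\theta$, $\nabla f_0(y^\theta)=g^\theta$, and $\|\nabla f_0(y)-\nabla f_0(y')\|_*\le L_0\|y-y'\|$ for all $y,y'$.*

Let $N=2^h$, $\eta=h+1$ and $\phi(t)=\max\{2t,-t\}$. For $\theta=0,\ldots,N$, define $y^\theta=(a,b)\in\mathbb R^N\times\mathbb R^N$ by

$$(a_p,b_p)=(0,1)\ \text{ for }p\le\theta,\qquad(a_p,b_p)=(1,0)\ \text{ for }p>\theta.$$

We construct a function in which a scalar $\zeta$ drives the method back and forth along $y^0,\ldots,y^N$.

**Lemma 5.2** *There is a differentiable convex function $F(a,b,\zeta)$ such that, at every point $(y^\theta,\zeta)$,*

$$\frac{\partial F}{\partial a_p}=\phi(p-\theta)-\zeta,\qquad\frac{\partial F}{\partial b_p}=\phi(\theta+1-p)+\zeta,\qquad\frac{\partial F}{\partial\zeta}=2\theta-N+8\zeta. \tag{11}$$

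*If $\zeta(z)$ is an affine function whose linear coefficients lie in $[-\eta,\eta]$, then the gradient of $(a,b,z)\mapsto F(a,b,\zeta(z))$ is $44\eta^2$-Lipschitz from $\|\cdot\|_1$ to $\|\cdot\|_\infty$.*

*Proof* We first choose a norm, by the classical dyadic argument of Rademacher and Menshov. The Haar basis of $\mathbb R^N$ consists of the all-ones vector and, for each dyadic interval of length at least two, the vector equal to $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Let $\|v\|_*^2$ be $\eta$ times the sum of the squared coefficients of $v$ in this basis.

Each index lies in the support of $\eta$ basis vectors, so $\|v\|_\infty\le\|v\|_*$. The indicator of an interval has constant coefficient at most $1$. On each of the $h$ levels it has at most two nonzero coefficients, of modulus at most $1/2$. Its norm is therefore at most $\eta$. On $\mathbb R^N\times\mathbb R^N$ we add the squared norms of the two blocks. The dual norm then satisfies $\|\cdot\|\le\|\cdot\|_1$.

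Put $\Theta(a,b)=\frac12\sum_p(b_p-a_p)$ and $\Theta_\theta=\Theta(y^\theta)=\theta-N/2$. Let $f_\theta=-\Theta_\theta^2/4$, and let $g^\theta$ have the components

$$g^\theta_{a_p}=\phi(p-\theta)+\Theta_\theta/4,\qquad g^\theta_{b_p}=\phi(\theta+1-p)-\Theta_\theta/4.$$

With $d=|\theta'-\theta|$, we find for either sign of $\theta'-\theta$ that

$$f_{\theta'}-f_\theta-\langle g^\theta,y^{\theta'}-y^\theta\rangle=\sum_{t=1}^d\big(\phi(t)-\phi(1-t)\big)-\frac{d^2}4=\sum_{t=1}^d(t+1)-\frac{d^2}4\ge\frac{d^2}4.$$

Each block of $g^{\theta+1}-g^\theta$ equals $\pm7/4$ on an interval and $\mp5/4$ on the complementary interval, so it has norm at most $3\eta$. Hence $\|g^{\theta'}-g^\theta\|_*^2\le18\eta^2d^2$, and Lemma 5.1 supplies a function $f_0$ with $L_0=36\eta^2$. Define

$$F(a,b,\zeta)=f_0(a,b)+\tfrac14\big(\Theta(a,b)+4\zeta\big)^2.$$

Differentiation gives (11). After the substitution $\zeta=\zeta(z)$, the Hessian entries of the quadratic term have modulus at most $8\eta^2$, which proves the last assertion. □

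**Theorem 5.2** *There is an absolute constant $c_0>0$ such that, for all sufficiently large $n$, the following hold with $\kappa=1$ and a suitable resolution of ties.*

(a) *For $M=1$, there is a problem on the unit simplex with $f(x^k)-f^*\ge c_0A^2$ for all $k\le c_0n^2/\log n$.*

(b) *For $M=2$, there is a problem with $f(x^k)-f^*\ge c_0n^2A^2/k$ for some $k\ge c_0n^3/\log^2n$.*

*Proof* Let $N$ be the largest power of two with $6N\le n$. Put $H=100\eta^2$ and $T=200\eta$, so that $T\eta=2H$. Take $n$ so large that $N\ge8H$.

In both parts, $l=0$ and $f$ is the sum of $F(a,b,\zeta(z))$ and a linear function. By Lemma 5.2, the local Lipschitz constants are at most $176\eta^2$, and we take $\bar L_{ij}=2H$. If $x_i=1$, $u_j-x_j\ge1$ and $\nabla_{ij}f(x)\ge2H$, then $t_{ij}(x)=1$. For this pair, both strategies move one unit from $i$ to $j$, and $f$ decreases by at least $\nabla_{ij}f(x)-H$. We call this a *unit move*.

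All iterates will have $(a,b)=y^\theta$ for some $\theta$, and an integer $\zeta\in[-H,H]$. By (11), $|\partial F/\partial\zeta|\le2N$, and there are three cases.

1. If $\zeta=-H$ and $\theta<N$, the partial derivatives in $a_{\theta+1}$ and $b_{\theta+1}$ are $H+2$ and $-H$. A unit move between them increases $\theta$ by one.
2. If $\zeta=H$ and $\theta>0$, the partial derivatives in $b_\theta$ and $a_\theta$ are $H+2$ and $-H$. A unit move between them decreases $\theta$ by one.
3. Otherwise, all partial derivatives in $a$ and $b$ are at least $1-H$.

In cases 1 and 2, the remaining partial derivatives in $a$ and $b$ are also at least $1-H$. A *sweep* consists of $N$ consecutive moves of case 1, or of case 2.

(a) The other variables are $v$ and $z_1,\ldots,z_{n-2N-1}$. Let $\epsilon_1,\ldots,\epsilon_N$ be signs forming alternating blocks of length $T$, the first block being positive. Set

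$$\zeta(z)=-H+\eta\sum_{q=1}^N\epsilon_q(1-z_q),\qquad f=F(a,b,\zeta(z))+HN\sum_qz_q+\big(\tfrac12-H\big)v.$$

Start from $(a,b)=y^0$ and $z_1=\cdots=z_N=1$, with all other variables zero. Thus $K=2N$.

At the iterates, $\partial f/\partial z_q\ge HN-2\eta N\ge HN/2$. Hence $J(x)$ is the destination of the described move in cases 1 and 2, and is the index of $v$ in case 3. In case 3 we make a unit move from the first nonzero $z_q$ to $v$.

These choices are admissible. Indeed, every variable except $v$ is at most $1$, and the partial derivative in $v$ exceeds the smallest one by at most $1/2$. Thus $t_{iJ(x)}(x)\le1$ for every $i\neq J(x)$.

The run alternates between a sweep and $T$ moves into $v$, which carry $\zeta$ to the opposite end of $[-H,H]$. Emptying the first $N/2$ variables $z_q$ therefore takes at least $N^2/(2T)$ iterations. Each of the remaining $N/2$ moves into $v$ decreases $f$ by at least $HN/4$. Consequently,

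$$f(x^k)-f^*\ge HN^2/8\qquad\text{for }k\le N^2/(400\eta).$$

Over the whole feasible set, $R\le2N$, and $B=O(HN)$ by Lemma 5.2. Hence $A^2=O(HN^2)$. Rescaling the variables to the unit simplex changes neither $A$ nor the generated function values.

(b) Let $u_i=1$ for all $i$. Then all $t_{ij}(x)\le1$, so every unit move is admissible. Put $Q=\lfloor N/T\rfloor$ and form $4Q$ layers of $T$ variables each. Any variables left over stay at zero and do not appear in $f$. With $Z_t$ denoting the sum of layer $t$, set

$$\zeta(z)=-H+\eta\sum_{t\text{ odd}}Z_t,\qquad f=F(a,b,\zeta(z))-3\eta N\sum_{t=1}^{4Q}tZ_t.$$

Start from $(a,b)=y^0$, with layers $2,4,\ldots,2Q$ full and the others empty.

At the iterates, if $i$ is in layer $t$ and $j$ is in layer $t+1$, then $\nabla_{ij}f\ge3\eta N-2\eta N=\eta N\ge2H$. A full layer can thus be *transferred* to an empty next layer by $T$ unit moves, each decreasing $f$ by at least $\eta N/2$.

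By successive transfers, carry the contents of layer $2Q$ to layer $4Q$, then those of layer $2Q-2$ to layer $4Q-2$, and so on. There are $2Q^2$ transfers. Each takes $\zeta$ from one end of $[-H,H]$ to the other, so we can precede each of them by a sweep.

After $Q^2$ transfers we have

$$k\ge Q^2N,\qquad f(x^k)-f^*\ge Q^2T\eta N/2=Q^2NH.$$

Over the whole feasible set, $R\le2N$ and $B=O(N^2)$, so $A^2=O(N^4/H)$. Since $Q=\Omega(N/\sqrt H)$, we obtain $k=\Omega(n^3/\log^2n)$ and $k\,(f(x^k)-f^*)=\Omega(N^6/H)=\Omega(n^2A^2)$. □

*Remark 5.1* The ties in part (a) can be removed. Keep the constant $2H$ for the pairs $\{a_p,b_p\}$, use $2H-q/N$ for $\{z_q,v\}$ with $q\le N$, and use $2H-2$ for all other pairs. Then $\kappa\le1.02$, and the described run is the only possible one.

Theorems 4.1, 5.1 (with $\beta=1$) and 5.2(a) together determine the complexity in the setting of (1).

**Corollary 5.1** *Let $M=1$ and $\kappa\le2$. For $n$ above and $\varepsilon$ below suitable absolute constants, the worst-case number of iterations needed to reach $f(x^k)-f^*\le\varepsilon A^2$ is*

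$$\Omega\Big(\frac n\varepsilon+\frac{n^2}{\log n}\Big)\qquad\text{and}\qquad O\Big(\frac n\varepsilon+n^2\log^2n\Big).$$

## 6 Several Linear Equality Constraints

The preceding lower bounds are caused by the index selection strategy. We now give a strategy that avoids them, for the more general problem

$$\min\{f(x):\ Cx=b,\ \ l\le x\le u\},\qquad C\in\mathbb R^{m\times n}.$$

Let Assumption 1 hold for this feasible set. Choose weights $w_i>0$ such that, with $\|d\|_w=\sum_iw_i|d_i|$,

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_w^2\qquad\text{for all feasible }x,y. \tag{12}$$

Put $\rho=\max_{x\in\mathcal L}\|x-x^*\|_w$. One may always take $w_i=\sqrt{L_2}$, where $L_2$ is the Euclidean Lipschitz constant of $\nabla f$. For problem (P), Lemma 3.3(a) allows $w_i=\sqrt L/2$, and then $\rho^2\le LR^2\le A^2$.

The method builds on Wallacher's minimum-ratio rule for linear objectives [18] (see also [19]), which weights a variable by the reciprocal of its distance to a bound. We add the weights $w_i$ to account for curvature, and balance the two by a threshold. Linear programming was also used to select working sets in [5].

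**The $(m+1)$-Coordinate Descent Method**

**Input**: a feasible $x^0$, and $\tau_0>0$ with $f(x^0)-f^*\le4n\tau_0^2$.

**General Step** ($k=0,1,\ldots$):

(a) Set $c_i^+=w_i+\tau_k/(u_i-x_i^k)$ and $c_i^-=w_i+\tau_k/(x_i^k-l_i)$. Find an optimal vertex $(p,q)$ of

$$v_k=\max\big\{\langle\nabla f(x^k),q-p\rangle:\ C(p-q)=0,\ \ \langle c^+,p\rangle+\langle c^-,q\rangle\le1,\ \ p,q\ge0\big\}, \tag{13}$$

where variables with an infinite coefficient are fixed at zero.

(b) If $v_k\ge\tau_k$, set $x^{k+1}=x^k+\tau_k(p-q)$ and $\tau_{k+1}=\tau_k$. Otherwise, set $x^{k+1}=x^k$ and $\tau_{k+1}=\tau_k/2$.

The feasible set of (13) is a nonempty polytope with $m+1$ constraints besides nonnegativity. A vertex therefore has at most $m+1$ nonzero entries, and at most $m+1$ variables change.

**Theorem 6.1** *The iterates are feasible, and*

$$f(x^k)-f^*\le\frac{89\rho^2}{k}\qquad\text{whenever }\ k\ge18\,n\log_2\Big(2+\frac{k\tau_0}{\rho}\Big).$$

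*Proof* The constraints of (13) imply $\tau_kp_i\le u_i-x_i^k$, $\tau_kq_i\le x_i^k-l_i$ and $\|p-q\|_w\le1$. Thus the iterates are feasible. By (12), an iteration with $v_k\ge\tau_k$ decreases $f$ by at least $\tau_k^2/2$.

Suppose that $v_k<\tau_k$, and let $\hat p,\hat q$ be the positive and negative parts of $x^*-x^k$. Since $x^*$ is feasible, $\langle c^+,\hat p\rangle+\langle c^-,\hat q\rangle\le\rho+n\tau_k$. Hence $(\hat p,\hat q)/(\rho+n\tau_k)$ is feasible for (13), and

$$f(x^k)-f^*\le\langle\nabla f(x^k),\hat q-\hat p\rangle\le\tau_k(\rho+n\tau_k).$$

Together with monotonicity and the choice of $\tau_0$, this shows that

$$f(x^k)-f^*\le2\rho\tau_k+4n\tau_k^2\qquad\text{for all }k. \tag{14}$$

A given threshold $\tau$ is therefore used in at most $4\rho/\tau+8n+1$ iterations. Summing over the thresholds $\tau_0,\tau_0/2,\ldots,\tau_k$ gives

$$k\le8\rho/\tau_k+9n\log_2(2\tau_0/\tau_k).$$

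If $k$ satisfies the stated condition and $\tau_k>16\rho/k$, then both terms on the right are less than $k/2$, a contradiction. Hence $\tau_k\le16\rho/k$. Since $k\ge18n$, inequality (14) gives $f(x^k)-f^*\le(32+1024/18)\rho^2/k\le89\rho^2/k$. □

*Remark 6.1* An error of at most $\varepsilon$ is reached in $O(\rho^2/\varepsilon+n\log(2+n\tau_0/\rho))$ iterations. Neither $m$ nor a condition number of $C$ appears. With $w_i=\sqrt{L_2}$ we have $\rho^2\le nL_2\max_{x\in\mathcal L}\|x-x^*\|_2^2$, so the leading term is at most of the order obtained in [7]. If the feasible set lies in the unit simplex, then $\rho^2\le4L_2$, whatever the dimension.

*Remark 6.2* The proof only needs a feasible point of (13) with value at least $\tau_k$, or the knowledge that there is none. For problem (P), such a point exists exactly when

$$\max_i\big(\nabla_if(x^k)-\tau_kc_i^-\big)\ge\min_j\big(\nabla_jf(x^k)+\tau_kc_j^+\big).$$

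The extremal indices then give $(p,q)=(e_j,e_i)/(c_j^++c_i^-)$. Selection thus costs $O(n)$ operations, also with upper bounds.

## 7 Conclusions

After a transient, the worst-case error of the 2-coordinate descent method is of order $nA^2/k$, in both the one-sided and the double-sided setting. The factor $n$ is inherent in its index selection strategy. A minimum-ratio strategy removes it, for any number of equality constraints.

For bounded $\kappa$, the one-sided transient has length $n^2$ up to logarithmic factors. The double-sided transient is provably longer, but we have only located it between the orders $n^3/\log^2n$ and $n^4\log^2n$. Its exact order, the optimal dependence on $\kappa$, and the worst case when the method starts at a vertex of the unit simplex are not determined here.

## References

1. Nutini, J., Schmidt, M., Laradji, I.H., Friedlander, M., Koepke, H.: Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In: Proc. ICML, pp. 1632–1641 (2015)
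2. Karimireddy, S.P., Koloskova, A., Stich, S.U., Jaggi, M.: Efficient greedy coordinate descent for composite problems. In: Proc. AISTATS, pp. 2887–2896 (2019)
3. Platt, J.C.: Fast training of support vector machines using sequential minimal optimization. In: Advances in Kernel Methods, pp. 185–208. MIT Press, Cambridge (1999)
4. Beck, A.: The 2-coordinate descent method for solving double-sided simplex constrained minimization problems. J. Optim. Theory Appl. **162**, 892–919 (2014)
5. List, N., Simon, H.U.: General polynomial time decomposition algorithms. J. Mach. Learn. Res. **8**, 303–321 (2007)
6. Hush, D., Scovel, C.: Polynomial-time decomposition algorithms for support vector machines. Mach. Learn. **51**, 51–71 (2003)
7. Tseng, P., Yun, S.: Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization. J. Optim. Theory Appl. **140**, 513–535 (2009)
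8. Necoara, I., Patrascu, A.: A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints. Comput. Optim. Appl. **57**, 307–337 (2014). arXiv:1302.3074
9. Cristofari, A.: An almost cyclic 2-coordinate descent method for singly linearly constrained problems. arXiv:1806.07826
10. Lee, J., Yun, S.: Linear convergence and cycle complexity of safeguarded almost cyclic two-coordinate descent under quadratic growth. arXiv:2612.43460
11. Ramesh, A.V., Mishkin, A., Schmidt, M., Zhou, Y., Lavington, J.W., She, J.: Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169
12. Rockafellar, R.T.: Network Flows and Monotropic Optimization. Wiley, New York (1984)
13. Drori, Y.: On the properties of convex functions over open sets. J. Convex Anal. **27**, 1303–1314 (2020)
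14. Pérez-Aros, P., Vilches, E.: An enhanced Baillon–Haddad theorem for convex functions defined on convex sets. Appl. Math. Optim. **83**, 2241–2252 (2021)
15. Wachsmuth, D., Wachsmuth, G.: A simple proof of the Baillon–Haddad theorem on open subsets of Hilbert spaces. arXiv:2204.00282
16. Frank, A., Tardos, É.: An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica **7**, 49–65 (1987)
17. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307–345 (2017)
18. Wallacher, C.: A generalization of the minimum-mean cycle selection rule in cycle canceling algorithms. Manuscript, Technische Universität Braunschweig (1989)
19. Dadush, D., Koh, Z.K., Natura, B., Végh, L.A.: On circuit diameter bounds via circuit imbalances. arXiv:2111.07913
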